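# Robust estimation in controlled branching processes from population counts: an exact criterion

Claude

*Autonomous unpublished manuscript*

*Abstract:* Minimum disparity estimators for controlled branching processes have been justified when the whole family tree is observed. We determine, for an arbitrary control, when the numbers of individuals and of progenitors are enough. The answer is given by an explicit series computed from the trajectory. Where it diverges, a minimum Hellinger distance estimator is strongly consistent for every offspring law of finite variance, and so are the minimum disparity estimators built on it. Where it converges, no nonconstant functional that is continuous in total variation can be estimated consistently under gross errors. The critical population size at generation $n$ is $(\log n)^3$, up to iterated logarithms. We also obtain minimax rates. For $n$ generations of $K\ge\log_2 n$ progenitors and a bounded second moment, the rate in total variation is $\min\{1,K/(\log n)^3\}$.

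## 1. Introduction

A branching process describes a population through the law of the number of children of one individual. That law is seldom observed directly. A census records how many individuals there are, and sometimes how many of them breed, but not who descends from whom.

In a controlled branching process (CBP), a possibly random rule selects the number of progenitors of each generation (Yanev, 1975). The class includes populations with immigration, culling or a carrying capacity. Its trajectories may remain stable, grow geometrically, or grow at an intermediate speed.

Robust inference for these models has mostly relied on the family tree. Sriram and Vidyashankar (2000) treated minimum Hellinger distance estimation for Galton–Watson processes. González, Minuesa and del Puerto (2015) extended it to CBPs and to the disparities of Lindsay (1994), and González, Minuesa, del Puerto and Vidyashankar (2018) gave a Bayesian version. These methods need a consistent nonparametric estimator of the offspring law as input. Remark 6 of the 2015 paper proposes to obtain this input from population counts, using the maximum likelihood estimators of González, Minuesa and del Puerto (2016). It leaves open whether that procedure, or any other, works.

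The closest results are negative and concern geometric growth. Lockhart (1982) showed that the generation sizes of a supercritical Galton–Watson process reveal essentially only the offspring mean and variance. Braunsteins, Hautphenne and Kerlidis (2025) extended this to supercritical CBPs. Schuhmacher, Sturm and Zähle (2014) proved qualitative robustness of the Lotka–Nagaev estimator of the mean, on classes restricted by uniform integrability.

A related problem is to estimate a density from sums of observations (Duval and Kappus, 2016). For compound Poisson sums, Duval and Kappus (2018) obtain consistency when the number of summands grows like a small multiple of $\log n$. Duval (2014) excludes it under polynomial growth.

In this paper we give a necessary and sufficient criterion, valid trajectory by trajectory and for every control. Let $K_j$ be the $2^j$-th smallest of the positive numbers of progenitors, counted with multiplicity. Then the offspring law can be recovered from the counts exactly when
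$$\sum_{j\ge1}(j/K_j)^{1/2}=\infty .$$
When the series converges, every robust functional of the law is lost as well. The partial sums of the same series give the minimax rate.

The criterion comes from quasi-analyticity. Observing $2^j$ generations of $K$ progenitors determines the offspring generating function, with error $e^{-cj}$, on an arc of the unit circle of length about $(j/K)^{1/2}$. A nonzero bounded analytic function has an integrable logarithm, so it cannot be that small on too many such arcs.

Several tools are borrowed. Bounds on short arcs (Borwein and Erdélyi, 1997) were used in trace reconstruction and population recovery by De, O'Donnell and Servedio (2017), Nazarov and Peres (2017), and Polyanskiy, Suresh and Wu (2017), where the exponent $1/3$ also appears. Our lower bounds use an infinite product of the kind familiar from Denjoy–Carleman theory (Koosis, 1988). Under a random control this product depends on the entire trajectory. We handle this by proving that the limiting posterior distribution, in the sense of Doob (1949), is quasi-invariant under translations chosen after seeing the data.

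Section 2 describes the model and the series. Section 3 defines the estimator and gives its consistency. Section 4 contains the minimax rates, and Section 5 the converse and its meaning for robustness. Examples are given in Section 6 and final comments in Section 7. The proofs are collected in the Appendix.

## 2. The probability model

A CBP is defined by a fixed initial size $Z_0$ and the recursion
$$N_n=\phi_n(Z_n),\qquad Z_{n+1}=\sum_{i=1}^{N_n}X_{ni},\qquad n\ge0 .$$
The $X_{ni}$ are i.i.d. with offspring law $p=\{p_k\}_{k\ge0}$. The control processes $\phi_n(\cdot)$ take nonnegative integer values and are independent of each other and of the $X_{ni}$.

We identify a summable sequence $h$ with its generating function $h(z)=\sum_kh_kz^k$, and write $[h]_k=h_k$ and $\|h\|=\sum_k|h_k|$. Thus $p^N$ is the $N$-fold convolution of $p$. Let $\Gamma$ be the set of laws on the nonnegative integers, with the distance $\|\cdot\|$. Let $\Gamma_2$ consist of those with finite variance, and let $\Gamma(r,V)=\{p\in\Gamma:\sum_kk^rp_k\le V\}$ for $V\ge1$.

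We use only the following property, which also allows the control to depend on time and on the whole past. It is assumed throughout.

**(A1)** Given $(Z_0,N_0,\dots,N_{n-1},Z_n)$, the law of $N_n$ does not depend on $p$. Given these variables and $N_n$, the law of $Z_{n+1}$ is $p^{N_n}$.

The main sample is $\overline{\mathcal Z}_n=\{Z_0,N_l,Z_{l+1}:l<n\}$, for which the control need not be known. For the smaller sample $\mathcal Z_n=\{Z_0,\dots,Z_n\}$ we add a second assumption.

**(A2)** For each $k$, the variables $\phi_n(k)$ have a common known generating function $g_k$, with mean $\varepsilon(k)$ and finite variance. There is $D\ge1$ such that, for all $k\ge1$, one has $1/D\le\varepsilon(k)\le Dk$ and
$$g_k\neq0,\qquad |(\log g_k)''|\le D\varepsilon(k)\qquad\text{on }\{|z|\le1,\ |z-1|\le1/D\}.$$

**Remark 1.** (A2) holds if $g_k=g^kg_0$, where $g$ and $g_0$ are laws of finite variance and $g'(1)>0$. This covers the usual Poisson, binomial and negative binomial controls, with or without immigration.

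Let $K_{n,j}$ be the $2^j$-th smallest of the positive numbers among $N_0,\dots,N_{n-1}$, counted with multiplicity. Put $K_{n,j}=\infty$ if there are fewer than $2^j$ of them. Define
$$\tau_{n,j}=\min\{1,(j/K_{n,j})^{1/2}\},\qquad S_n=\sum_{j\ge1}\tau_{n,j},\qquad 1\le n\le\infty. \tag{2.1}$$
Then $S_n\uparrow S_\infty$, and $S_\infty=\infty$ exactly when the series in the Introduction diverges. We write $K^Z_{n,j}$ and $S_n^Z$ for the same quantities computed from $Z_0,\dots,Z_{n-1}$.

## 3. Minimum disparity estimation from population counts

Consider a parametric family $\{f_\theta:\theta\in\Theta\}\subset\Gamma_2$ and a strictly convex function $G$ with $G(0)=0$. The associated disparity and disparity functional are
$$\rho(q,\theta)=\sum_kG(q_k/f_{\theta,k}-1)f_{\theta,k},\qquad T^\rho(q)=\arg\min_{\theta\in\Theta}\rho(q,\theta).$$
The robustness of a minimum disparity estimator (MDE) comes from its convergence to $T^\rho(p)$ when $p$ lies outside the family. Conditions for continuity of $T^\rho$ are given in Theorems 2 and 3 of González, Minuesa and del Puerto (2015). It therefore remains to estimate $p$.

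We treat the two samples together by giving generation $l$ a label $x_l$.

- For $\overline{\mathcal Z}_n$, put $x_l=N_l$ and $Q_x(q)=q^x$.
- For $\mathcal Z_n$, put $x_l=Z_l$ and $Q_x(q)=g_x\circ q$.

In both cases $Q_x(p)$ is the law of the size that follows label $x$. Let $M_n(x)=\#\{l<n:x_l=x\}$. Let $Y_{x,i}$ be the size that follows the $i$-th occurrence of $x$, and let $\widehat Q_{x,m}$ be the empirical law of $Y_{x,1},\dots,Y_{x,m}$. With $HD(q,q')=\sum_k(\sqrt{q_k}-\sqrt{q'_k})^2$, define
$$\mathcal H_n(q)=\sum_{x\ge1:\,M_n(x)\ge1}x^{-2}M_n(x)^{1/4}\,HD\big(\widehat Q_{x,M_n(x)},Q_x(q)\big).$$

Our estimator is any measurable choice of $q\in\Gamma$ with $\mathcal H_n(q)\le\inf_\Gamma\mathcal H_n+1$. Since $\mathcal H_n$ is continuous, one may take the first such element of a fixed dense sequence. We denote it by $\hat p_n$ for $\overline{\mathcal Z}_n$ and by $\hat p_n^Z$ for $\mathcal Z_n$.

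**Theorem 1.** *Let $p\in\Gamma(2,V)$.*

*(i) There are constants $c,C>0$, depending only on $V$, and a random variable $\xi\ge0$ with $E_p\xi\le C$ such that, almost surely (a.s.),*
$$\|\hat p_n-p\|\le\xi e^{-cS_n}+2\sum_{k>cS_n}p_k\qquad\text{for all }n. \tag{3.1}$$
*In particular, a.s. on $\{S_\infty=\infty\}$, one has $\hat p_n\to p$, and $T^\rho(\hat p_n)\to T^\rho(p)$ for every disparity functional that is continuous at $p$.*

*(ii) Under (A2), the bound (3.1) holds for $\hat p_n^Z$ with $S_n^Z$ in place of $S_n$ and constants depending also on $D$. If $p_0<1$, then $S^Z_\infty=\infty$ a.s. on $\{S_\infty=\infty\}$, so the generation sizes alone suffice on this event.*

The procedure proposed in Remark 6 of González, Minuesa and del Puerto (2015) starts instead from a maximizer of the likelihood
$$L_n(q)=\prod_{l<n}[q^{N_l}]_{Z_{l+1}}.$$
The next result justifies it for the sample $\overline{\mathcal Z}_n$, up to the critical power of the logarithm. Write $n_+=\#\{l<n:N_l\ge1\}$.

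**Theorem 2.** *Let $p\in\Gamma_2$, and let $\check p_n\in\Gamma$ satisfy $L_n(\check p_n)\ge L_n(p)$, as does a maximizer over any class containing $p$. Then $\check p_n\to p$ a.s. on the event*
$$\Big\{n_+\to\infty,\ \ \max_{l<n}N_l=o\big((\log n_+)^3\big)\Big\}.$$

Both theorems are proved in the Appendix.

## 4. Optimal rates

On $\Gamma(r,V)$, the bound (3.1) is of order $(1+S_n)^{-r}$. This cannot be improved when the control keeps the population near a prescribed path of at least logarithmic size.

**Theorem 3.** *Let $r\ge2$ be an integer and $V,D\ge1$. Let $1\le\bar N_0\le\dots\le\bar N_{n-1}$ be integers with $\bar N_l\ge\log_2(l+1)$, and let $\bar S_n$ be the sum (2.1) computed from them. Suppose that the control ensures $\bar N_l\le N_l\le D\bar N_l$ for all $l<n$, whatever the offspring law. Then*
$$c(1+\bar S_n)^{-r}\le\inf_{\tilde p_n}\sup_{p\in\Gamma(r,V)}E_p\|\tilde p_n-p\|\le C(1+\bar S_n)^{-r}.$$
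*The infimum is over all estimators based on $\overline{\mathcal Z}_n$, and $c,C>0$ depend only on $r,V,D$. The upper bound is attained by $\hat p_n$, which uses none of these constants.*

The proof is in the Appendix.

**Remark 2.** Take $n\ge2$ and $\bar N_l=K\ge\log_2n$, as for a population restocked to $K$ and culled to $DK$. The minimax risk is then of order
$$\min\Big\{1,\frac{K}{(\log n)^3}\Big\}^{r/2}.$$
As $K\to\infty$, the number of generations needed for a fixed small error is $\exp(\Theta(K^{1/3}))$, however many moments $r$ are assumed.

## 5. Robustness

We now turn to the event $\{S_\infty<\infty\}$. For $f\in\Gamma_2$, for instance $f=f_\theta$, and $0<\alpha\le1$, consider the gross-error neighbourhood
$$\mathcal U=\{(1-\alpha)f+\alpha q:q\in\Gamma_2\}.$$

A constant estimator is consistent at one law, so a converse must allow exceptional laws. We measure them as follows. A *box of order $b$*, where $b$ is an integer, is a set
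$$\mathcal B=\{p\in\Gamma:u_k<p_k<v_k\text{ for all }k\ge1\},$$
where
$$u_k>0,\qquad\sum_{k\ge1}v_k<1,\qquad\sum_{k\ge1}k^2v_k<\infty,\qquad\inf_{k\ge1}k^b(v_k-u_k)>0.$$
Its *uniform distribution* $\Pi$ makes $p_1,p_2,\dots$ independent and uniform on their intervals. Every $\mathcal U$ contains boxes of every order $b\ge4$: take $u_k=(1-\alpha)f_k+\alpha k^{-b}/4$ and $v_k=u_k+\alpha k^{-b}/4$.

A sequence $\psi$ is an *influence function* of a real functional $T$ at $p$ if, for some integer $d\ge0$, one has $\psi_k=O(k^d)$ and
$$\frac{d}{ds}T(p+sh)\Big|_{s=0}=\sum_k\psi_kh_k .$$
This is required for every real $h$ with $\sum_kh_k=0$ and $h_k=O(k^{-d-2})$ such that $p+sh$ is in the domain of $T$ for all small $|s|$.

**Theorem 4.** *Let $\mathcal B$ be a box, $T:\mathcal B\to\mathbb R$ a Borel functional, and $\tilde T_n$ any estimators based on $\overline{\mathcal Z}_n$. For $\Pi$-almost every $p$ the following holds. If $T$ has an influence function at $p$ that is not a polynomial in $k$, then*
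$$P_p\big[\tilde T_n\to T(p),\ S_\infty<\infty\big]=0 .$$

This excludes every bounded nonconstant influence function. It applies in particular to $T(p)=p_k$, whose influence function is the indicator of $k$. Together with Theorem 1 it gives the exact criterion. For any control, any estimators $\tilde p_n$ and almost every $p$ in any box,
$$\{\tilde p_n\to p\}\subseteq\{S_\infty=\infty\}=\{\hat p_n\to p\}\qquad P_p\text{-a.s.} \tag{5.1}$$
Thus $\hat p_n$ converges on the largest possible event, even among estimators that know the control.

The other standard requirement of robustness is continuity of the functional (Hampel, 1971). It is excluded too, with no smoothness assumption.

**Theorem 5.** *Let $\mathcal E\subseteq\{S_\infty<\infty\}$ be an event determined by the counts, with $P_p[\mathcal E]>0$ for every $p\in\mathcal U$. Let $T:\mathcal U\to\mathbb R$ be continuous. Suppose that estimators $\tilde T_n$ based on $\overline{\mathcal Z}_n$ converge to $T(p)$ in $P_p[\,\cdot\mid\mathcal E]$-probability for every $p\in\mathcal U$. Then $T$ is constant.*

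The proofs are in the Appendix. Both theorems also apply to estimators based on $\mathcal Z_n$, since it is a function of $\overline{\mathcal Z}_n$.

## 6. Examples

**Stable and fast-growing populations.** If some positive number of progenitors occurs infinitely often, then $K_{\infty,j}$ is bounded and $S_\infty=\infty$. If $N_l\ge l^c$ eventually, for some $c>0$, then $S_\infty<\infty$.

The simulation in González, Minuesa and del Puerto (2015) uses Poisson offspring of mean $7$, Poisson controls of mean $0.3k$ and contamination $\alpha\le1/2$. For every $p\in\mathcal U$, the sizes then form a Galton–Watson process with finite variance and mean at least $1.05$. It survives with positive probability, and $N_l$ grows geometrically on survival. By Theorem 5, no nonconstant continuous functional can be estimated consistently over $\mathcal U$ from the counts of that process.

**The critical scale.** Suppose that $N_l$ is of order $(\log l)^a(\log\log l)^{a'}$, with $a>0$. Then $K_{\infty,j}$ is of order $j^a(\log j)^{a'}$. Hence $S_\infty=\infty$ if and only if $a<3$, or $a=3$ and $a'\le2$.

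**Transient processes with a time-homogeneous control.** The criterion differs from recurrence even in the homogeneous model. Fix $0<\gamma<1$ and put
$$\ell_1=4,\qquad t_i=\lceil\exp(\ell_i^\gamma)\rceil,\qquad\ell_{i+1}=(2^i\ell_it_i)^2 .$$
Call $[\ell_i^{1/2},\ell_{i+1}^{1/2})$ level $i$. For $k$ in level $i$, let $\phi_n(k)=\ell_{i+1}$ with probability $1/t_i$, and $\phi_n(k)=\ell_i$ otherwise. Let $\phi_n(0)=\phi_n(1)=0$ and $Z_0\ge2$. Take $p\in\Gamma_2$ with $p_0<1$.

By the inequalities of Markov and Hoeffding, $\ell_i$ progenitors produce a size outside level $i$ with probability $O(2^{-i}/t_i)$. Starting from level $i$, the process therefore climbs through all later levels in order, with no such deviation, with probability $1-O(2^{-i})$. So $\{Z_n\to\infty\}$ has positive probability, and a.s. on it the process eventually climbs in this way.

It then uses $\ell_i$ progenitors a geometric number of times, with mean $t_i$. By Borel–Cantelli, the logarithm of this number is asymptotic to $\ell_i^\gamma$. Level $i$ thus contributes an amount of order $\ell_i^{(3\gamma-1)/2}$ to $S_\infty$. On $\{Z_n\to\infty\}$, the offspring law is recoverable exactly when $\gamma\ge1/3$.

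## 7. Concluding remarks

Whether robust estimation is possible from population counts is decided by one observable series. If it diverges, the whole offspring law can be recovered, and MDEs have the same limits as with the family tree. If it converges, neither continuity nor bounded influence is compatible with consistency, except in trivial cases.

The converse concerns contaminated laws, and uses contaminations with polynomial tails of arbitrarily high order. It does not prevent estimation of $\theta$ through the offspring mean in a correctly specified family. Nor does it address classes restricted to exponential tails.

## Appendix

Constants $c,C$ may change from line to line. We construct the process from independent variables $Y_{x,i}$ with laws $Q_x(p)$, using $Y_{x,i}$ at the $i$-th occurrence of label $x$. This gives the correct law for the sample. The functions $g_x(z)=z^x$ satisfy the inequalities in (A2) with $D=4$, so arguments under (A2) cover both samples.

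Let $p\in\Gamma(2,V)$ and $x\ge1$. The second moment of $Q_x(p)$ is at most $3D^2Vx^2$. The Cauchy–Schwarz inequality with weights $x^2+y^2$ gives
$$\sum_y[Q_x(p)]_y^{1/2}\le Cx^{1/2}. \tag{A.1}$$

For a difference $h$ of two laws, put $I(h)=\int_{-\pi}^{\pi}\log(2/|h(e^{it})|)\,dt$. The integrand is nonnegative. The function $\log|h|$ is subharmonic, and the Poisson kernel on $|z|=1/2$ is at least $1/3$. Hence $|h(z)|\le2e^{-I(h)/6\pi}$ on that circle, and Cauchy's estimate gives
$$|h_k|\le2^{k+1}e^{-I(h)/6\pi}. \tag{A.2}$$

### Proof of Theorem 1

**Lemma 1.** *There are $c,L_0>0$, depending only on $V$ and $D$, with the following property. If $p\in\Gamma(2,V)$, $q\in\Gamma$, $x\ge1$, $L\ge L_0$ and $\|Q_x(p)-Q_x(q)\|\le e^{-L}$, then*
$$|p(e^{it})-q(e^{it})|\le e^{-L/3}\qquad\text{for }|t|\le c\min\{1,(L/x)^{1/2}\}.$$

*Proof.* Let $\chi=\log g_x$, with $\chi(1)=0$, and $\mu=\chi'(1)\in[1/D,Dx]$. On the convex set $\Delta=\{|z|\le1,\ |z-1|\le1/(2D)\}$ one has $|\chi'-\mu|\le\mu/2$. Thus
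$$|\chi(z)-\chi(z')|\ge|z-z'|/(2D),\qquad z,z'\in\Delta.$$

Take $c=1/(4DV^{1/2})$, and write $z_t=p(e^{it})$ and $z'_t=q(e^{it})$. In the stated range, $|z_t-1|\le V^{1/2}|t|\le1/(4D)$ and $1-\operatorname{Re}z_t\le Vt^2/2$. Taylor's formula gives
$$\operatorname{Re}\chi(z_t)\ge-\mu(1+D)Vt^2/2\ge-D^2xVt^2\ge-L/2 .$$
Consequently $|g_x(z'_t)/g_x(z_t)-1|\le e^{-L/2}$.

Let $t$ move away from $0$. As long as $z'_t$ remains in $\Delta$, the function $\chi(z'_t)-\chi(z_t)$ is a continuous logarithm of this ratio and vanishes at $0$. It is therefore the principal logarithm. For $L_0$ large this yields
$$|z_t-z'_t|\le4De^{-L/2}\le e^{-L/3}<1/(4D).$$
So $z_t'$ never reaches the arc $|z-1|=1/(2D)$, and the bound holds on the whole range. ∎

*The bound (3.1).* The argument is the same for both samples, with $K_{n,j}$, $\tau_{n,j}$ and $S_n$ computed from the labels. Set
$$W=\sum_{x\ge1}x^{-2}\sup_{m\ge1}m^{1/4}\|\widehat Q_{x,m}-Q_x(p)\|.$$
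Apply Doob's $L^2$ inequality in each coordinate and use (A.1). The supremum over $2^i\le m<2^{i+1}$ then has expectation at most $C2^{-i/4}x^{1/2}$. Hence $E_pW\le C$.

Recall that $HD(q,q')\le\|q-q'\|\le2HD(q,q')^{1/2}$. Thus $\mathcal H_n(p)\le W$ and $\mathcal H_n(\hat p_n)\le W+1$. For every observed label $x\ge1$,
$$\|Q_x(\hat p_n)-Q_x(p)\|\le4(W+1)^{1/2}x\,M_n(x)^{-1/8}. \tag{A.3}$$

Suppose $K_{n,j}\le j^4$. By the pigeonhole principle, some label $1\le x\le K_{n,j}$ has $M_n(x)\ge2^j/j^4$. For this label, (A.3) is at most $4(W+1)^{1/2}j^{9/2}2^{-j/8}$. This is at most $e^{-j/15}\le e^{-L_0}$ when
$$j\ge j_0:=C(1+\log(1+W)).$$

Let $\mathcal J=\{j\ge j_0:K_{n,j}\le j^4\}$ and $h=\hat p_n-p$. By Lemma 1, $|h(e^{it})|\le e^{-j/45}$ whenever $j\in\mathcal J$ and $|t|\le c\tau_{n,j}$. The largest element of a finite set of positive integers is at least its cardinality, so
$$\log\frac2{|h(e^{it})|}\ge\frac1{45}\#\{j\in\mathcal J:|t|\le c\tau_{n,j}\}.$$
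The indices with $K_{n,j}>j^4$ contribute at most $\sum_jj^{-3/2}<3$ to $S_n$. Integrating in $t$ gives
$$I(h)/6\pi\ge c_1(S_n-j_0-3)^+.$$

Decrease the constant $c_1$ until $e^{c_1(j_0+3)}\le C(1+W)$. Then (A.2) yields $|h_k|\le C2^k(1+W)e^{-c_1S_n}$. Therefore
$$\|h\|=2\sum_k(p_k-\hat p_{n,k})^+\le C(1+W)e^{-c_1S_n/2}+2\sum_{k>c_1S_n/2}p_k .$$
This proves (i) and the first assertion of (ii).

*Comparison of the two series.* Use the numbers of progenitors as labels, and let $\eta=(1-p_0)/2>0$. By Markov's inequality, there is $C$ such that $P_p[1\le Y_{N,1}\le CN]\ge\eta$ for all $N\ge1$. Put $m_j=\lceil2^j/j^4\rceil$. By Hoeffding's inequality and Borel–Cantelli, a.s. for all large $j$ and all $1\le N\le j^4$, at least $\eta m_j/2\ge2^{\lfloor j/2\rfloor}$ of $Y_{N,1},\dots,Y_{N,m_j}$ lie in $[1,CN]$.

The pigeonhole argument now gives $K^Z_{\infty,\lfloor j/2\rfloor}\le CK_{\infty,j}$ for all large $j$ with $K_{\infty,j}\le j^4$. The other indices make a finite contribution to $S_\infty$. Hence $S_\infty=\infty$ implies $S^Z_\infty=\infty$. ∎

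### Proof of Theorem 2

Let $KL$ denote the Kullback–Leibler divergence, and write $Q=p^N$. Apply Jensen's inequality to the size-biased law of each empirical frequency. Using also $\log(1+x)\le x^{1/2}$ and (A.1),
$$E_p\,KL(\widehat Q_{N,m},Q)\le\sum_{y:\,Q_y>0}Q_y\log\Big(1+\frac1{mQ_y}\Big)\le C(N/m)^{1/2}.$$
By convexity, $KL(\widehat Q_{N,m},Q)$ is a nonnegative reverse submartingale in $m$. Apply its maximal inequality on each range $2^i\le m<2^{i+1}$ and sum over $i$ and $N$. This shows that
$$W'=\sup_{N,m\ge1}N^{-2}m^{1/4}KL(\widehat Q_{N,m},p^N)$$
satisfies $P_p[W'>x]\le C/x$. So $W'<\infty$ a.s.

Write $K=\max_{l<n}N_l$ and $\widehat Q_N=\widehat Q_{N,M_n(N)}$. The inequality $L_n(\check p_n)\ge L_n(p)$ gives
$$\sum_{N\ge1}M_n(N)KL(\widehat Q_N,\check p_n^N)\le\sum_{N\ge1}M_n(N)KL(\widehat Q_N,p^N)\le W'K^3n_+^{3/4}.$$
Some $1\le N\le K$ has $M_n(N)\ge n_+/K$. For this $N$, both divergences are at most $W'K^4n_+^{-1/4}$. On the event in the theorem, Pinsker's inequality then gives $\|\check p_n^N-p^N\|\le n_+^{-1/9}$ eventually. Lemma 1, with $L=(\log n_+)/9$, shows that
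$$I(\check p_n-p)\ge cL\min\{1,(L/K)^{1/2}\}\to\infty .$$
The result follows from (A.2) and Scheffé's lemma. ∎

### Proof of Theorem 3

We first construct perturbations of an offspring law that are almost invisible in its high convolution powers. They are used again for Theorems 4 and 5.

Let $\tau_j=\min\{1,(j/K_j)^{1/2}\}$, where $K_j\in[1,\infty]$ is nondecreasing. Define the nonincreasing sequence $\sigma_j=\max\{j^{-2},\sup_{i\ge j}\tau_i\}$. Then
$$\sum_j\sigma_j\le2+6\sum_j\tau_j. \tag{A.4}$$
Indeed, $\tau_i\le\sqrt2\,\tau_m$ for $i/2\le m\le i$. Averaging over $m$ gives $\sup_{i\ge j}\tau_i\le3\sum_{m\ge j/2}\tau_m/m$, and summing over $j$ proves (A.4).

Given $a_1\ge a_2\ge\dots>0$ with finite sum, put $A_J=\sum_{j>J}a_j$. For $|z|\le1$, $z\ne1$, define
$$w=\frac{1+z}{1-z},\qquad\beta_j=\frac1{1+a_jw},\qquad B_J=\prod_{j>J}\beta_j .$$
Since $\operatorname{Re}w\ge0$, one has $|\beta_j|\le1$. On the unit circle, also $|\beta_j(e^{it})|\le1/(a_j|\cot(t/2)|)$.

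**Lemma 2.** *(a) For integers $d\ge1$ and $R\ge2d$,*
$$\big|[(1-z)^R(B_J-1)]_k\big|\le C_{d,R}(A_J+A_J^d)(1+k)^{-d}.$$

*(b) For each integer $r\ge1$ there is a real sequence $H$ such that $|H|\le|B_0|$ on the unit circle minus $\{1\}$, and*
$$\|H\|=1,\qquad\sum_kH_k=0,\qquad\sum_kk^r|H_k|\le C_r(1+A_0)^r .$$

*Proof.* (a) We have $B_J=Ee^{-w\zeta}$, where $\zeta$ is a sum of independent exponential variables with means $a_j$, $j>J$. By Minkowski's inequality, $E\zeta^i\le i!A_J^i$. Hence $|B_J-1|\le A_J|w|$, and the $i$-th derivative of $B_J$ in $w$ is bounded by $i!A_J^i$.

By the chain rule, its $i$-th derivative in $z$ is bounded by $C_i(A_J+A_J^i)|1-z|^{-2i}$ for $i\ge1$. So $(1-z)^R(B_J-1)$ and its $d$-th derivative are bounded by $C_{d,R}(A_J+A_J^d)$ in the open disc. Cauchy's estimate gives (a).

(b) Put $h_R=(1-z)^RB_0$. By (a), $\|h_4\|\le C(1+A_0)^2$. Also $\|h_R\|\ge h_R(-1)=2^R$. Hence there is a least $R\in\{4+2r,4+4r,\dots\}$ with $\|h_R\|\ge\|h_{R-2r}\|$. By minimality,
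$$2^{R-2r}\le\|h_{R-2r}\|\le\|h_4\|,$$
so $R\le C_r(1+A_0)$.

Expanding $\beta_j=(1-z)/(1+a_j-(1-a_j)z)$ as a geometric series gives $\|\beta_j\|\le2$. Thus $G_s=\sum_j(a_j\beta_j)^s$ satisfies $\|G_s\|\le(2A_0)^s$. With $\partial=(1-z)^2\,d/dz$, one has
$$\partial(1-z)=-(1-z)^2,\qquad\partial G_s=-2sG_{s+1},\qquad\partial B_0=-2G_1B_0 .$$
Consequently, for any analytic $U$ and integer $m$,
$$(h_mU)'=h_{m-2}\big(\partial U-(m(1-z)+2G_1)U\big).$$

By induction, $h_R^{(r)}=h_{R-2r}U_r$, where $U_r$ is a polynomial in $1-z,R,G_1,\dots,G_r$ that depends only on $r$. Each of its monomials has weight at most $r$, if $1-z$, $R$ and $G_s$ have weights $0$, $1$ and $s$. Since the norm is submultiplicative,
$$\|h_R^{(r)}\|\le C_r(R+A_0)^r\|h_{R-2r}\|\le C_r(1+A_0)^r\|h_R\|.$$
Take $H=h_R/\|h_R\|$. The last display gives the moment bound. Finally, $|H|\le|B_0|$ because $|1-z|^R\le2^R\le\|h_R\|$. ∎

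**Lemma 3.** *Let $0<\kappa<1$ and $s_0\ge1$ satisfy $(1-\kappa)^{s_0}<e^{-20}$. There is $\lambda=\lambda(\kappa,s_0)$ with the following property. Let $p,q\in\Gamma$ satisfy $4p_0p_1\ge\kappa$, $4q_0q_1\ge\kappa$, and $|p-q|\le\gamma|B_J|$ on the unit circle minus $\{1\}$. If $j\ge1$, $N\ge s_0j$ and $a_j\ge\lambda(j/N)^{1/2}$, then*
$$\sup_y\big|[p^N-q^N]_y\big|\le\gamma(1-\kappa)^{-1/2}Ne^{-10(j-J)} .$$

*Proof.* One has $|p(e^{it})|^2\le1-4p_0p_1\sin^2(t/2)$, and likewise for $q$. So on the circle
$$|p^N-q^N|\le\gamma(1-\kappa)^{-1/2}N\,|B_J|\,\big(1-\kappa\sin^2(t/2)\big)^{N/2}.$$
Put $s=N/j$ and $\delta=e^{20}/\lambda^2$. If $\cot^2(t/2)\ge\delta s$, then $|\beta_i|\le e^{-10}$ for all $i\le j$, so $|B_J|\le e^{-10(j-J)}$.

Otherwise $\sin^2(t/2)\ge1/(1+\delta s)$. Separating the cases $s\le\delta^{-1/2}$ and $s>\delta^{-1/2}$,
$$\Big(1-\frac{\kappa}{1+\delta s}\Big)^s\le\max\Big\{\Big(1-\frac\kappa{1+\sqrt\delta}\Big)^{s_0},\ \exp\Big(-\frac\kappa{\sqrt\delta+\delta}\Big)\Big\}.$$
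For large $\lambda$ this is at most $e^{-20}$, so $(1-\kappa\sin^2(t/2))^{N/2}\le e^{-10j}$. It remains to bound each coefficient by the supremum on the circle. ∎

*Upper bound in Theorem 3.* One has $S_n\ge D^{-1/2}\bar S_n$ and $\Gamma(r,V)\subseteq\Gamma(2,V)$. Apply (3.1), Markov's inequality and $\|\hat p_n-p\|\le2$.

*Lower bound.* Take $\kappa=1-e^{-21}$, $s_0=1$ and the corresponding $\lambda$. Compute $\sigma_j$ from the numbers $\bar N_l$ and put $a_j=\lambda\sigma_j$. By (A.4), $A_0\le C(1+\bar S_n)$. Let $H$ be given by Lemma 2(b). Its positive and negative parts $H^\pm$ each have mass $1/2$. Define
$$p=(1-\eta)\frac{1+z}2+2\eta H^+,\qquad q=(1-\eta)\frac{1+z}2+2\eta H^-,\qquad\eta=c_0(1+\bar S_n)^{-r}.$$
For small $c_0=c_0(r)$, both laws belong to $\Gamma(r,1)$ and satisfy the hypotheses of Lemma 3 with $\gamma=2\eta$ and $J=0$. Moreover $\|p-q\|=2\eta$.

Fix $l<n$ and $N\ge\bar N_l$, and let $j=\max\{\lfloor\log_2(l+1)\rfloor,\lfloor N^{1/5}\rfloor\}$. Then $1\le j\le N<(j+1)^5$. Also $\sigma_j\ge(j/N)^{1/2}$. Indeed, if $j$ equals the first term of the maximum then $K_j\le\bar N_l\le N$, and otherwise $(j/N)^{1/2}\le j^{-2}$. Lemma 3 gives
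$$\delta:=\sup_y\big|[p^N-q^N]_y\big|\le C\eta Ne^{-10j}.$$

The law $p^N$ has mean at most $N$. Hence $\frac12\|p^N-q^N\|\le\delta(1+x)+N/x$ for every $x>0$. Choosing $x=(N/\delta)^{1/2}$,
$$\tfrac12\|p^N-q^N\|\le3(N\delta)^{1/2}\le C\eta^{1/2}(j+1)^5e^{-5j}\le C\eta^{1/2}(l+1)^{-2}.$$

Couple the two processes, using the same numbers of progenitors as long as their histories agree. They separate with probability at most $C\eta^{1/2}\sum_l(l+1)^{-2}$, which is at most $1/2$ for small $c_0$. By the triangle inequality, every estimator satisfies
$$E_p\|\tilde p_n-p\|+E_q\|\tilde p_n-q\|\ge\tfrac12\|p-q\|=\eta .\qquad∎$$

### Proof of Theorem 4

Fix a box $\mathcal B$ of order $b$. Its closure is compact, and second moments are bounded on it. Choose $\kappa\in(0,1)$ with $4p_0p_1\ge\kappa$ on $\mathcal B$, and then $s_0$ and $\lambda$ as in Lemma 3.

Let $\omega$ denote the whole sequence of counts, and let $\mathbb P(dp,d\omega)=\Pi(dp)P_p(d\omega)$. Write $\Pi_n$ for the conditional law of $p$ given $\overline{\mathcal Z}_n$, and $\Pi_\infty$ for its conditional law given $\omega$. By (A1), $\Pi_n(dp)$ is proportional to $L_n(p)\Pi(dp)$.

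When $S_\infty(\omega)<\infty$, compute $\sigma_j$ from $K_{\infty,j}$ and put $a_j=\lambda\sigma_j$. This sequence is summable by (A.4). With the corresponding products $B_J$, define the set of directions
$$\mathcal D(\omega)=\{U(z)(1-z)^{2b+6}B_J(z):\ U\text{ a real polynomial},\ J\ge0\}.$$
Each $h\in\mathcal D(\omega)$ has $\sum_kh_k=0$ and, by Lemma 2(a), $h_k=O(k^{-b-3})$.

For integers $\nu\ge1$, consider the compact sets
$$\mathcal B_\nu=\{p\in\mathcal B:\min(p_k-u_k,\,v_k-p_k)\ge k^{-b-2}/\nu\text{ for all }k\ge1\}.$$
A union bound gives $\Pi(\mathcal B_\nu)\ge1-C/\nu$, so $\mathcal B_\infty=\bigcup_\nu\mathcal B_\nu$ has full measure. If $p\in\mathcal B_\infty$ and $h\in\mathcal D(\omega)$, then $p+sh\in\mathcal B$ for all small $|s|$.

**Lemma 4.** *For $\mathbb P$-almost every $\omega$ with $S_\infty<\infty$, the following holds for all $h\in\mathcal D(\omega)$ and all Borel sets $\Lambda\subseteq\mathcal B$:*
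$$\Pi_\infty(\Lambda)=0\quad\Longrightarrow\quad\Pi_\infty\{p:p+h\in\Lambda\}=0 .$$

*Proof. Step 1: the observed transitions are not too unlikely.* Let $\mathcal G_{\nu,n}$ be the event that $p\in\mathcal B_\nu$ and
$$[p^N]_{Y_{N,i}}\ge(Ni)^{-5}/\nu\qquad\text{for all }N\ge1,\ 1\le i\le M_n(N). \tag{A.5}$$
We use the same symbol for its section at $\omega$. These events decrease in $n$ to $\mathcal G_{\nu,\infty}$. By (A.1),
$$P_p\big[[p^N]_{Y_{N,i}}<\delta\big]\le\delta^{1/2}\sum_y[p^N]_y^{1/2}\le C(N\delta)^{1/2}.$$
Summing over $N$ and $i$ gives $\mathbb P(\mathcal G_{\nu,\infty})\ge1-C\nu^{-1/2}$. Hence $\Pi_\infty(\mathcal G_{\nu,\infty})\uparrow1$ a.s.

We use dominated convergence for conditional expectations (Blackwell and Dubins, 1962). It states that if uniformly bounded variables $\xi_n$ converge a.s. to $\xi$ and $\mathcal F_n\uparrow\mathcal F_\infty$, then $E[\xi_n\mid\mathcal F_n]\to E[\xi\mid\mathcal F_\infty]$ a.s. Apply it to $F(p)$ and $F(p)1_{\mathcal G_{\nu,n}}$, for $F$ in a countable dense set of continuous functions on $\overline{\mathcal B}$. Almost surely, for all $\nu$,
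$$\Pi_n\to\Pi_\infty,\qquad1_{\mathcal G_{\nu,n}}\Pi_n\to1_{\mathcal G_{\nu,\infty}}\Pi_\infty\qquad\text{weakly}. \tag{A.6}$$

Fix $\omega$ with these properties and with $S_\infty<\infty$. The rest of the proof is deterministic. Fix also $h\in\mathcal D(\omega)$ and $\nu$, and let $O=\{p\in\mathcal B_\nu:p+h\in\mathcal B\}$. Since $h_k=O(k^{-b-3})$, only finitely many coordinates matter in this condition. So $O$ is open in $\mathcal B_\nu$.

*Step 2: translation by $h$ costs a bounded factor in the likelihood.* We claim that there is $c>0$ such that
$$L_n(p+h)\ge cL_n(p)\qquad\text{for all }n\text{ and all }p\in O\cap\mathcal G_{\nu,n}. \tag{A.7}$$

Since $S_\infty<\infty$, each $M(N):=M_\infty(N)$, $N\ge1$, is finite. When $M(N)\ge1$, put
$$j(N)=\max\{\lfloor\log_2M(N)\rfloor,\lfloor N^{1/5}\rfloor\}.$$
Then $NM(N)\le Ce^{j(N)}$. As in the proof of Theorem 3, $\sigma_{j(N)}\ge\min\{1,(j(N)/N)^{1/2}\}$. Now $j(N)\to\infty$ and $\sigma_j\to0$. For all large observed $N$ it follows that $N\ge s_0j(N)$ and $a_{j(N)}\ge\lambda(j(N)/N)^{1/2}$.

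For such $N$, Lemma 3 and (A.5) give
$$\sum_{i\le M_n(N)}\Big|\frac{[(p+h)^N]_{Y_{N,i}}}{[p^N]_{Y_{N,i}}}-1\Big|\le C(NM(N))^6e^{-10j(N)}\le Ce^{-4j(N)},$$
with $C$ independent of $p$, $n$ and $N$. These bounds are summable, because $j(N)\ge N^{1/5}-1$. Choose $N_*$ so that their sum over $N>N_*$ is at most $1/2$. The corresponding factors of $L_n(p+h)/L_n(p)$ then have product at least $1/2$.

Only finitely many generations have $1\le N_l\le N_*$. Their factors are bounded below, because each coordinate is bounded away from zero on $\mathcal B$. Generations with $N_l=0$ contribute the factor $1$. This proves (A.7).

*Step 3: passage to the limit.* Adding $h_k$ modulo $v_k-u_k$ in each coordinate $k\ge1$ preserves $\Pi$, and agrees with $p\mapsto p+h$ on $O$. So (A.7) implies, for continuous $F\ge0$,
$$\int F\,d\Pi_n\ge c\int_{O\cap\mathcal G_{\nu,n}}F(p+h)\,\Pi_n(dp).$$
The function $1_O(p)F(p+h)$ is lower semicontinuous on the compact set $\mathcal B_\nu$, which carries the restricted measures in (A.6). Hence the inequality also holds for $n=\infty$. By regularity it extends to $F=1_\Lambda$. Letting $\nu\to\infty$ proves the lemma. ∎

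To prove the theorem, fix $\omega$ as in Lemma 4 and let $\Lambda=\{p\in\mathcal B:\tilde T_n(\omega)\to T(p)\}$. The functional $T$ is constant on $\Lambda$. For $h\in\mathcal D(\omega)$ and $\delta>0$, put
$$\Lambda_{h,\delta}=\big\{p\in\Lambda\cap\mathcal B_\infty:\ \operatorname{Leb}\{s\in(-\delta,\delta):p+sh\in\Lambda\}=0\big\}.$$

For each $p$, the set $\{s:p+sh\in\Lambda_{h,\delta}\}$ is Lebesgue null, since it is null near each of its points. By Fubini's theorem, $\{p\in\mathcal B:p+sh\in\Lambda_{h,\delta}\}$ is $\Pi_\infty$-null for almost every $s$. Lemma 4, applied to this set and the direction $-sh$, gives
$$\Pi_\infty\{p\in\Lambda_{h,\delta}:p-sh\in\mathcal B\}=0 .$$
Letting $s\to0$ along a sequence of such values shows that $\Pi_\infty(\Lambda_{h,\delta})=0$.

Apply this to rational $\delta$ and to the countably many directions
$$h=z^m(1-z)^RB_J,\qquad m,J\ge0,\quad R\ge2b+6 .$$
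They depend measurably on $\omega$, so the exceptional pairs $(p,\omega)$ form a $\mathbb P$-null set. Thus the following holds for $\Pi$-almost every $p$. If $P_p[\tilde T_n\to T(p),S_\infty<\infty]>0$, there is an $\omega$ such that, for each of these directions, $T(p+sh)=T(p)$ for arbitrarily small $s\ne0$.

Let $\psi$ be an influence function at such a $p\in\mathcal B_\infty$, with exponent $d$. Take $R=2\max\{d+2,b+3\}$. Then
$$\sum_k\psi_k[z^m(1-z)^RB_J]_k=0\qquad\text{for all }m,J\ge0 .$$
Let $J\to\infty$. Since $A_J\to0$, Lemma 2(a) gives $\sum_k\psi_k[z^m(1-z)^R]_k=0$ for all $m$. So the $R$-th difference of $\psi$ vanishes, and $\psi$ is a polynomial. ∎

### Proof of Theorem 5

*Step 1: invariance inside a box.* Let $\mathcal B\subseteq\mathcal U$ be a box of order $4$, and let $h$ be a real polynomial divisible by $(1-z)^{14}$. We show that
$$T(p+h)=T(p)\qquad\text{whenever }p,\ p+h\in\mathcal B. \tag{A.8}$$

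By dominated convergence, $\tilde T_n\to T(p)$ in $\mathbb P$-probability on $\mathcal E$. A subsequence converges a.s. on $\mathcal E$. Hence $T$ is $\Pi_\infty$-a.s. constant for almost every $\omega\in\mathcal E$. By Lemma 4, for $\mathbb P$-almost every $(p,\omega)$ with $\omega\in\mathcal E$,
$$T(p+hB_J)=T(p)\qquad\text{for all }J\text{ such that }p+hB_J\in\mathcal B.$$
Since $P_p[\mathcal E]>0$, such an $\omega$ exists for $\Pi$-almost every $p$.

By Lemma 2(a), $\sup_k(1+k)^7|[hB_J-h]_k|\to0$ as $J\to\infty$. If $p\in\mathcal B_\infty$ and $p+h\in\mathcal B$, it follows that $p+hB_J\in\mathcal B$ for large $J$. Continuity of $T$ then gives $T(p+h)=T(p)$. So (A.8) holds $\Pi$-almost everywhere on the relatively open set $\{p\in\mathcal B:p+h\in\mathcal B\}$. It holds everywhere on that set, because $\Pi$ has full support and $T$ is continuous.

*Step 2: comparison of arbitrary laws.* Write $T_*(q)=T((1-\alpha)f+\alpha q)$ for $q\in\Gamma_2$. Let $q,q'$ be finitely supported laws, and put
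$$U=q-q',\qquad F_m=\frac{1+z+\dots+z^{m-1}}m,\qquad U_m=U(1-F_m)^{14}.$$
The polynomial $U$ is divisible by $1-z$, so $\|UF_m\|=O(1/m)$. Hence $\|U_m-U\|\le2^{14}\|UF_m\|\to0$. The positive and negative parts of $U_m-U$ have the same mass $\eta_m$, and $\eta_m\to0$.

Let $q^*$ be the law proportional to $(1+k)^{-4}$, and set
$$q^{(m)}=\frac{q+(U_m-U)^++q^*/m}{1+\eta_m+1/m},\qquad q'^{(m)}=\frac{q'+(U_m-U)^-+q^*/m}{1+\eta_m+1/m}.$$
These laws belong to $\Gamma_2$ and converge to $q$ and $q'$. Their difference is a scalar multiple of $U_m$, so it is a polynomial divisible by $(1-z)^{14}$.

Every law $\bar q$ on the segment joining them dominates a positive multiple of $q^*$. Therefore $(1-\alpha)f+\alpha\bar q$ is the centre of a box of order $4$ contained in $\mathcal U$. By (A.8), $T_*$ is locally constant along the segment, so $T_*(q^{(m)})=T_*(q'^{(m)})$. Letting $m\to\infty$ gives $T_*(q)=T_*(q')$. Finitely supported laws are dense in $\Gamma_2$, so $T$ is constant. ∎
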